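# Strength Statistics of the Chiral State in an Amorphous Gaussian Ensemble: Coulomb Law and Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a chiral Hamiltonian whose two sublattices consist of independent uniform points on a $d$-dimensional torus, $d\ge2$. The hoppings are independent complex Gaussians, with a variance that is a Gaussian function of distance of fixed range $R$. A fixed excess of sites on one sublattice forces states at zero energy. For every $R>0$ we prove that the logarithm of the local intensity of a typical such state is $R^{-2}$ times the Coulomb potential of the sites, up to normalization. For $N$ sites per sublattice, the uniform error is $o(\log N)$ if $d\ge3$ and polylogarithmic if $d=2$. It follows that the state is localized for $d=2,3$, and extended up to factors $N^{o(1)}$ for $d\ge5$. For $d=4$ it is multifractal: we obtain the exact exponents of all inverse participation ratios of positive order, with a freezing transition at $R^2=1/(4\sqrt2\,\pi)$.

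## I. Introduction

A Hamiltonian with chiral symmetry and unequal sublattices has eigenstates at exactly zero energy, known as zero modes or chiral states. Their existence is independent of the disorder, but their spatial structure is not. Studies of bipartite disordered lattices indicate anomalous behavior at this energy [2, 3]. Shukla [1] examined the question through the chiral Brownian ensemble and its mapping to multi-parametric Gaussian ensembles. She derived approximate equations for the local intensity and the inverse participation ratios of the chiral state. These suggest a state that is neither localized nor extended, in line with reports of critical behavior in all dimensions.

Exact information on critical eigenfunctions is scarce. For planar Dirac fermions in a random vector potential the multifractal spectrum is known [4, 5], because the zero mode is an explicit function of the disorder. Multifractality has also been proved for a singular billiard [6]. A matrix with independent hoppings has no comparable formula for its zero mode. For chiral metals with vacancies, the replica sigma model gives a propagator with a term proportional to the vacancy density divided by the fourth power of momentum [7, eq. (13)]. This is the spectrum of the potential of random charges. A heuristic picture of vacancies as charges also appears in [8].

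The objective of the present work is to prove such a Coulomb law for the eigenvector itself, in an amorphous ensemble with Gaussian variance profile. The range of the hopping is arbitrary and stays fixed as the volume grows. The law is accurate enough to determine the participation exponents in every dimension $d\ge2$. We know of no earlier proof of a multifractal spectrum for a short-range hopping matrix with independent amplitudes.

The proof has three steps. First, averaging over one sublattice turns the chiral state into the solution of an entropic transport problem. Second, we linearize that problem uniformly in space. This linearization was proposed for random matching in [11] and justified in other senses in [12–15]. Third, an exact exponential identity connects the transport problem to the actual positions of both sublattices.

The paper is organized as follows. Section II defines the ensemble and states the results. Section III gives the joint probability density function (JPDF) of the components. Section IV linearizes the transport problem. Sections V and VI treat the local intensity and the participation ratios. Section VII describes connections with other systems, and section VIII concludes. Three longer derivations are given in the appendices.

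## II. The ensemble and its chiral state

### A. Definitions

Fix $d\ge2$, $R>0$ and an integer $\nu\ge1$. Put $n=N+\nu$, $L=n^{1/d}$ and $\mathbb T=\mathbb R^d/L\mathbb Z^d$. Let $a_1,\dots,a_N$ and $x_1,\dots,x_n$ be independent uniform points of $\mathbb T$. Given these points, let the $C_{ij}$ be independent centered circular complex Gaussians, with

$$
H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\qquad \mathbb E|C_{ij}|^2=h(a_i-x_j),\qquad h(z)=\sum_{k\in L\mathbb Z^d}e^{-|z+k|^2/2R^2}. \tag{1}
$$

Almost surely $\ker C$ has dimension $\nu$. The chiral state is $(0,\psi)$, where $\psi$ is a uniformly chosen unit vector of $\ker C$. For $\nu=1$ it is unique up to a phase.

We use a coarse-graining length $\ell$ and an error size $\mathcal E$:

$$
\ell=(\log L)^{2/5},\ \ \mathcal E=\ell^2\log\log L\quad(d\ge3);\qquad \ell=(\log L)^2,\ \ \mathcal E=\ell^2\log L\quad(d=2).
$$

Let $p_t$ be the kernel of $e^{t\Delta}$ on $\mathbb T$. The smoothed Green function and the Coulomb potential of the sites are

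$$
G_t=\int_t^\infty(p_{t'}-n^{-1})\,dt',\qquad G=G_{\ell^2},\qquad V(y)=\sum_jG(y-x_j)-\sum_iG(y-a_i). \tag{2}
$$

The local intensity, the generalized inverse participation ratio and the partition function of $V$ are

$$
\mathcal I(y)=\sum_{|x_j-y|\le\ell}|\psi_j|^2,\qquad I_q=\sum_j|\psi_j|^{2q},\qquad Z_q=\int_{\mathbb T}e^{qV/R^2}.
$$

Throughout, $N\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. Constants $c>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,R,\nu$ and on fixed exponents such as $q$.

### B. Main results

**Theorem 1 (Coulomb law).** *In the ensemble (1), w.o.p.,*

$$
\sup_{y\in\mathbb T}\Big|\log\mathcal I(y)-\frac{V(y)}{R^2}+\log Z_1\Big|\lesssim\mathcal E .
$$

For $d\ge3$ we have $\mathcal E=o(\log N)$. The positions alone therefore fix the local intensity everywhere up to a factor $N^{o(1)}$.

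**Theorem 2.** *In the ensemble (1), for each $q>0$, the ratio $-\log I_q/\log N$ converges in probability to a constant $\tau(q)$.*

*(i) If $d\ge5$, then $\sup_y|\log(N\mathcal I(y))|\lesssim\mathcal E$ w.o.p., and $\tau(q)=q-1$.*

*(ii) If $d=4$, put $q_c=4\sqrt2\,\pi R^2$. Then*

$$
\tau(q)=qf(1)-f(q),\qquad f(q)=\begin{cases}1+q^2/q_c^2,&q\le q_c,\\ 2q/q_c,&q\ge q_c.\end{cases} \tag{3}
$$

*(iii) If $d=2$ or $3$, then $\tau(q)=0$. With probability tending to one, there is a ball of radius $(\log N)^{100}$ outside which every component satisfies $|\psi_j|^2\le e^{-(\log N)^5}$. Moreover, up to a uniform error tending to zero in probability, the function $z\mapsto L^{(d-4)/2}\log\mathcal I(Lz)$ converges in law, in the uniform norm, to $\sqrt2R^{-2}(\Phi-\max\Phi)$. Here $\Phi$ is $(-\Delta)^{-1}$ applied to mean-free white noise on the unit torus.*

For $q_c>1$, eq. (3) gives the parabola $\tau(q)=(q-1)(1-q/q_c^2)$ up to $q=q_c$, and the line $q(1-1/q_c)^2$ beyond it. For $q_c\le1$ the state is frozen: $\tau(q)=0$ for all $q\ge q_c$.

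### C. Green function estimates

We use the following standard facts, with $|z|$ the distance on the torus. We have $-\Delta G_t=p_t-n^{-1}$, $\int G_t=0$, $|G|\le G(0)$ and

$$
|\nabla G_t(z)|\lesssim(\sqrt t+|z|)^{1-d}. \tag{4}
$$

For $d\ge3$, $|G(z)|\lesssim(\ell+|z|)^{2-d}$, with a matching lower bound on $G$ when $|z|\ll L$. For $\ell\ll|z|\ll L$, $G$ is asymptotic to the Newton kernel. For $d=2$, $G(z)=\frac1{2\pi}\log\frac L{\ell+|z|}+O(1)$.

## III. Strength JPDF

### A. Identically distributed rows

The next lemma is a version of the classical description of Gaussian zeros by a moment map [9]. A related exact density for assignment potentials is given in [10].

**Lemma 1.** *Let $\mu$ be a probability measure on a space of row types, each type $a$ having positive variances $(S_{aj})_{j\le n}$. Draw $n-1$ types independently from $\mu$, and form the matrix with independent centered circular complex Gaussian entries of these variances. Let $\psi$ span its kernel, and put*

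$$
P_j(a)=\frac{S_{aj}|\psi_j|^2}{\sum_kS_{ak}|\psi_k|^2},\qquad \omega_j=\int P_j\,d\mu .
$$

*Then $\omega$ is uniformly distributed on the simplex $\{\omega_j\ge0,\ \sum_j\omega_j=1\}$.*

*Proof.* Normalize $\psi_n=1$, and write $\psi_j=e^{w_j}$ and $u_j=2\,\mathrm{Re}\,w_j$. Fix the types $a_i$ and put $\sigma_i^2=\sum_jS_{a_ij}e^{u_j}$. By the Kac–Rice formula [16], the density of $w$ is

$$
\prod_i(\pi\sigma_i^2)^{-1}\;\mathbb E\Big[\big|\det(C_{ij}\psi_j)_{i,j<n}\big|^2\ \Big|\ C\psi=0\Big].
$$

Under the conditioning, the rows $(C_{ij}\psi_j/\sigma_i)_j$ are independent, with covariances $\Sigma(a_i)=\operatorname{diag}P(a_i)-P(a_i)P(a_i)^T$. Their expected squared determinant is multilinear in these covariances. It equals $(n-1)!\det\Sigma$ when they all equal $\Sigma$.

Average over the types and integrate over the phases. The density of $u$ is then

$$
(n-1)!\,\det\Big(\int\Sigma\,d\mu\Big)_{j,k<n}=(n-1)!\,\det\Big(\frac{\partial\omega_j}{\partial u_k}\Big)_{j,k<n}.
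$$

This Jacobian matrix is symmetric and positive definite, so $u\mapsto\omega$ is injective. Hence $\omega$ has density $(n-1)!$ on its range. The range must fill the simplex, which has volume $1/(n-1)!$, up to a null set. ∎

### B. Application to the amorphous ensemble

Given the $x_j$, take the types $a\in\mathbb T$ with $S_{aj}=h(a-x_j)$, and one extra type $*$ with $S_{*j}=1$. Let $\mu=(da+\delta_*)/(n+1)$.

The probability that exactly $\nu-1$ rows have type $*$ tends to $e^{-1}/(\nu-1)!$. On that event the other rows form the matrix $C$ of eq. (1), and the extra rows select a uniform line in $\ker C$. Statements that hold w.o.p. in this auxiliary ensemble therefore hold w.o.p. in the original one. We use the auxiliary ensemble until the end of section V. Rows of type $*$ do not contribute to $V$.

With $\|\psi\|=1$, define $m_j=\int_{\mathbb T}P_j(a)\,da$ and $m=\sum_jm_j\delta_{x_j}$. By Lemma 1, $\omega$ is independent of the $x_j$. Multiplying $\omega$ by an independent Gamma$(n)$ variable gives independent standard exponentials $\xi_j$. Since $P_j(*)=|\psi_j|^2$,

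$$
m_j=(1+\delta)\xi_j-|\psi_j|^2,\qquad 1+\delta=\frac{n+1}{\sum_j\xi_j}. \tag{5}
$$

Put $\eta=1/\log\log L$, $r=(\log L)^{30}$ and $s=(\log L)^{11/10}$.

**Lemma 2.** *The following translation invariant event $\Omega$ holds w.o.p.*

*(a) $|\delta|\le L^{-1/2}$. Every axis-parallel box $Q$ with sides at most $\ell$ contains at most $2\ell^d$ of the $x_j$ and satisfies $\big|m(Q)-|Q|\big|\le\eta\ell^d$.*

*(b) $\|\nabla V\|_\infty\le\ell$ and $\|\nabla G*m\|_\infty\le\eta\ell$. If $d\ge3$, also $\|\nabla G_{r^2}*m\|_\infty\le r^{-1/3}$.*

*Proof.* For bounded $w$, Bernstein's inequality gives, with probability at least $1-2e^{-s}$,

$$
\Big|\sum_j\xi_jw(x_j)-\int w\Big|\lesssim\sqrt s\,\|w\|_2+s\|w\|_\infty. \tag{6}
$$

The same bound holds for unweighted sums over either sublattice.

The choice $w=1$ bounds $\delta$. For $w=1_Q$ the right side is $o(\eta\ell^d)$. By (4), for $w=\nabla G_t(y-\cdot)$ it is $O(\sqrt s\,t^{-1/4}+s/t)$ if $d\ge3$, and $O(\sqrt{s\log L}+s/\sqrt t)$ if $d=2$. These are smaller in order than the bounds required in (b). The term $|\psi_j|^2$ in (5) adds at most $\|w\|_\infty$.

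Finally, take a union bound over boxes with corners on a grid of mesh of order one, and over $y$ in a grid of mesh $N^{-2}$. ∎

## IV. Response to the sublattice imbalance

### A. Transport kernels

We work on $\Omega$ and extend all data periodically to $\mathbb R^d$. Sums over $x$ run over all periodic copies of the $x_j$. Define

$$
\varphi(a)=R^2\log\sum_x|\psi_x|^2e^{-|a-x|^2/2R^2},\qquad \mathsf P_a(x)=|\psi_x|^2e^{-(|a-x|^2/2+\varphi(a))/R^2}.
$$

Then $\mathsf P_a$ is a probability distribution on the points $x$. Differentiation shows that

$$
\text{its mean is } a+\nabla\varphi(a),\quad\text{and its covariance is } R^2\big(1+\nabla^2\varphi(a)\big). \tag{7}
$$

In particular $\varphi+|a|^2/2$ is convex. Since $\int_{\mathbb R^d}\mathsf P_a(x)\,da=m_x$, we may write

$$
\mathsf P_a(x)=m_x\kappa_x(a),\qquad \kappa_x(a)=e^{(\chi(x)-\varphi(a)-|a-x|^2/2)/R^2},\qquad |\psi_x|^2=m_xe^{\chi(x)/R^2}, \tag{8}
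$$

where $\chi(x)$ makes $\kappa_x$ a probability density on $\mathbb R^d$.

Let $D=\max(\ell,\|\nabla\varphi\|_\infty)$. Inserting $|\varphi(a)-\varphi(x)|\le D|a-x|$ into the normalization of $\kappa_x$ gives, for a constant $c_1$,

$$
|\chi-\varphi|\lesssim D^2,\qquad \kappa_x(a)\le e^{-|a-x|^2/4R^2}\ \text{ for }|a-x|\ge c_1D. \tag{9}
$$

For periodic $w\ge0$, let $w^\sharp(a)=\sup_{B(a,D)}w$. Balls of radius $D$ have $m$-mass $O(D^d)$. Covering a ball of radius $iD$ by $O(i^d)$ balls of radius $D/2$ therefore gives $\sum_jm_j\sup_{B(x_j,iD)}w\lesssim i^d\int_{\mathbb T}w^\sharp$. Together with (9), this yields, for each fixed $k$,

$$
\sum_jm_j\int\kappa_{x_j}(a)\,|a-x_j|^k\sup_{B(x_j,|a-x_j|)}w\ da\ \lesssim\ D^k\int_{\mathbb T}w^\sharp. \tag{10}
$$

### B. Linearization

For smooth periodic $F$, eqs. (7) and (8) give the exact relations

$$
\sum_jm_j\int\kappa_{x_j}(a)\big(F(x_j)-F(a)\big)\,da=\int F\,dm-\int F, \tag{11}
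$$

$$
\sum_jm_j\int\kappa_{x_j}(a)\,\nabla F(a)\cdot(x_j-a)\,da=\int\nabla F\cdot\nabla\varphi=-\int\varphi\,\Delta F .
$$

The next term in the Taylor expansion of (11) involves the matrix-valued measure

$$
\mathsf M=\sum_jm_j\,\delta_{x_j}\int\kappa_{x_j}(a)\,(x_j-a)^{\otimes2}\,da .
$$

For $t\ge D^2$ and $k\ge1$, the heat kernel satisfies $\int_{\mathbb T}|\nabla^kp_t|^\sharp\lesssim t^{-k/2}e^{-ct/L^2}$. Hence $\int|\nabla^3G_t|^\sharp\lesssim t^{-1/2}$.

Expand (11) to first order for the components of $F=\nabla G_t(y-\cdot)$, and to second order for $F=G_t(y-\cdot)$. Bounding the remainders by (10), we obtain for $t\ge D^2$

$$
\|\nabla p_t*\varphi-\nabla G_t*m\|_\infty\lesssim D^2t^{-1/2}, \tag{12}
$$

$$
\big\|p_t*\varphi-\bar\varphi-G_t*m+\tfrac12\nabla^2G_t*\mathsf M\big\|_\infty\lesssim D^3t^{-1/2}. \tag{13}
$$

Here $\bar\varphi$ is the spatial mean of $\varphi$, and matrix indices are contracted. In the same way, for $T\ge t\ge D^2$,

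$$
\|\nabla^2(G_t-G_T)*\mathsf M\|_\infty\lesssim D^2\log(T/t),\qquad \|\nabla^2G_t*\mathsf M\|_\infty\lesssim D^2\log L. \tag{14}
$$

Two difficulties remain. The size of $D$ is not yet known, and the last bound in (14) is too weak to determine exponents. The following lemmas, proved in appendices A and B, deal with them.

**Lemma 3.** *On $\Omega$, for all large $N$, we have $\|\nabla\varphi\|_\infty\le\ell$. Thus $D=\ell$.*

**Lemma 4.** *If $d\ge3$ and $T=r^8$, then $\|\nabla^2G_T*\mathsf M\|_\infty\lesssim1$ w.o.p.*

Take $t=\ell^2$ in (13) and (14), and note that $\|\varphi-p_{\ell^2}*\varphi\|_\infty\lesssim\ell^2$. For every $d\ge2$ we conclude that, w.o.p.,

$$
\|\varphi-\bar\varphi-G*m\|_\infty\lesssim\mathcal E. \tag{15}
$$

## V. Local intensity of the chiral state

The measure $m$ is defined through $\psi$. To prove Theorem 1 we must replace $G*m$ by the potential $V$ of the actual sites.

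Let $F$ be smooth on $\mathbb T$ with $\int F=0$ and $|F|\le1$, and set $F(*)=0$. Define

$$
\Theta=\sum_je^{-F(x_j)}\int e^{F}P_j\,d\mu,\qquad \mathcal Z=\int e^F d\mu\ge1 .
$$

We claim that, conditionally on the $x_j$,

$$
\mathbb E\Big[e^{\sum_iF(a_i)-\sum_jF(x_j)}\,\Theta^{-n}\Big]=\mathcal Z^{-1}. \tag{16}
$$

Indeed, the factor $e^{\sum_iF(a_i)}$ changes the law of each type to $e^F\mu/\mathcal Z$ and produces the constant $\mathcal Z^{n-1}$. By Lemma 1 for this new law, $\Theta=\mathcal Z\sum_jc_j\omega_j$, with $c_j=e^{-F(x_j)}$ and $\omega$ uniform on the simplex. Feynman's formula $\mathbb E(\sum_jc_j\omega_j)^{-n}=\prod_jc_j^{-1}$ now gives (16).

On $\Omega$, expand the exponential to first order and use (10) and (11):

$$
(n+1)\Theta=\sum_jm_j\int\kappa_{x_j}(a)e^{F(a)-F(x_j)}da+O(1)=n-\int F\,dm+O\Big(1+\ell^2\int(|\nabla F|^2)^\sharp\Big).
$$

Apply Markov's inequality to (16), and use $\log\Theta\le\Theta-1$ and $|\int F\,dm|\le n$. On $\Omega$, outside an event of probability $e^{-s}$, we get

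$$
\sum_iF(a_i)-\sum_jF(x_j)+\int F\,dm\ \lesssim\ s+\ell^2\int(|\nabla F|^2)^\sharp .
$$

Choose $F=\pm G(y-\cdot)/G(0)$. By (4), $\int(|\nabla G|^2)^\sharp\lesssim G(0)$. Also $sG(0)\lesssim\ell^2$. Both $V$ and $G*m$ are $\ell$-Lipschitz, so a union bound over a grid of mesh of order one gives, w.o.p.,

$$
\|G*m-V\|_\infty\lesssim\ell^2. \tag{17}
$$

*Proof of Theorem 1.* By (8), (9), (15) and (17), uniformly in $j$,

$$
\log|\psi_j|^2=\log m_j+R^{-2}\big(V(x_j)+\bar\varphi\big)+O(\mathcal E).
$$

A ball of radius $\ell$ has $m$-mass $\asymp\ell^d$, and $V$ varies by $O(\ell^2)$ on it. Hence $\log\mathcal I=R^{-2}(V+\bar\varphi)+O(\mathcal E)$. The normalization $\int\mathcal I=|B(0,\ell)|$ gives $R^{-2}\bar\varphi=-\log Z_1+O(\mathcal E)$. ∎

## VI. Generalized inverse participation ratio

We return to the ensemble (1) and prove Theorem 2. A ball of radius $\ell$ contains $O(\ell^d)$ of the $x_j$, so $I_q$ and $\int\mathcal I^q$ agree up to a power of $\ell$. Theorem 1 gives, w.o.p.,

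$$
I_q=e^{O(\mathcal E)}\,Z_q/Z_1^q. \tag{18}
$$

### A. Dimensions five and higher

Here $\|G\|_2\lesssim1$. The unweighted form of (6), with a union bound, gives $\|V\|_\infty\lesssim\sqrt s+s\ell^{2-d}\lesssim\ell^2$ w.o.p. Part (i) follows from Theorem 1 and (18).

### B. Dimension four

Here $G(z)\sim1/(4\pi^2|z|^2)$, so $V$ is logarithmically correlated. Appendix C shows that

$$
\log Z_q/\log N\to f(q)\quad\text{in probability}. \tag{19}
$$

Since $\mathcal E=o(\log N)$, part (ii) follows from (18).

### C. Dimensions two and three

*Concentration.* For $0<\theta\le1$, let $\gamma$ be the probability measure with density proportional to $e^{\theta V}$. Let $\rho\ge\ell^2$ be a power of $\log N$. By section II.C there are level sets $B_i=\{G\ge g_i\}$ and a constant $c_2$ such that

$$
B(0,\rho)\subset B_1\subset B_2\subset B(0,c_2\rho),\qquad g_1-g_2\asymp\rho^{2-d}.
$$

Let $\mathcal B$ be the event that every translate of $B_2$ has $\gamma$-mass at most $1-\epsilon$. We claim that

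$$
\mathbb P(\mathcal B)\lesssim\frac{\sqrt{\log N}}{\epsilon\,\theta\,\rho^{(4-d)/2}}. \tag{20}
$$

Adding a site $x_{n+1}=z$ changes $\gamma$ into $\gamma^z\propto e^{\theta(G(\cdot-z)-g_1)}\gamma$. The multiplier is at least one on $z+B_1$, at most one elsewhere, and at most $e^{-\theta(g_1-g_2)}$ outside $z+B_2$. Therefore

$$
\int\mathbb E\,\gamma^z(z+B_1)\,dz\ \ge\ |B_1|\big(1+c\,\epsilon\theta\rho^{2-d}\,\mathbb P(\mathcal B)\big).
$$

Now let $x_{n+1}$ be uniform, and write $\gamma^+=\gamma^{x_{n+1}}$ and $X(y)=\#\{j\le n+1:\ y-x_j\in B_1\}$. By exchangeability, the left side equals

$$
|B_1|+\frac n{n+1}\,\mathbb E\int(X-\mathbb EX)\,d\gamma^+ .
$$

The potential is always $O(N)$-Lipschitz, so the density of $\gamma^+$ is at most a power of $N$. For $0<\lambda\le1$, Jensen's inequality and the binomial Laplace transform give

$$
\lambda\,\mathbb E\int(X-\mathbb EX)\,d\gamma^+\le\log\mathbb E\int e^{\lambda(X-\mathbb EX)}d\gamma^+\lesssim\log N+\lambda^2|B_1|.
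$$

The choice $\lambda^2=\log N/|B_1|$ proves (20).

*Localization.* Take $\theta=(\log N)^{-6}$. Apply (20) first with $\epsilon=1/2$ and $\rho=\rho_1=(\log N)^{14}$. With probability tending to one, $\int e^{\theta V}\lesssim\rho_1^de^{\theta\max V}$. The unit ball around any $y$ with $V(y)\ge\max V-1/\theta$ then has $\gamma$-mass at least $c\rho_1^{-d}$.

Apply (20) again, with $\epsilon=c\rho_1^{-d}/2$ and $\rho=\rho_1^{2d+1}$. It shows that all such $y$ lie in one ball of radius $(\log N)^{100}$. Outside this ball, Theorem 1 and the bound $\log Z_1\ge R^{-2}\max V-O(\ell)$ give $\log\mathcal I\le-c(\log N)^6$. The ball contains at most a power of $\log N$ sites, so $\tau(q)=0$.

*Limit profile.* Let $\sigma=\sum_j\delta_{x_j}-\sum_i\delta_{a_i}$ and $\sigma_t=(p_t-n^{-1})*\sigma$, so that $V=\int_{\ell^2}^\infty\sigma_t\,dt$. For $1\le t\le L^2$, Rosenthal's inequality gives $\mathbb E|\sigma_t(y)|^{16}\lesssim t^{-4d}$. Hence

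$$
\mathbb E\|\sigma_{2t}\|_\infty\le\|p_t\|_{16/15}\,\mathbb E\|\sigma_t\|_{16}\lesssim(L^2/t)^{d/32}\,t^{-d/4}.
$$

The range $t\le\epsilon L^2$ therefore contributes $O(\epsilon^{1-9d/32})$ to $L^{(d-4)/2}V$ in expected uniform norm. The remaining part has Gaussian-decaying Fourier multipliers, and converges by the central limit theorem for the Fourier coefficients of $\sigma$. Thus $L^{(d-4)/2}V(L\,\cdot)$ converges in law to $\sqrt2\,\Phi$.

Finally, $\log Z_1=R^{-2}\max V+O(\ell+\log N)$, so Theorem 1 gives the stated limit. ∎

## VII. Connections

### A. Multi-parametric Gaussian ensembles

Given the positions, eq. (1) is a multi-parametric Gaussian chiral ensemble of the kind considered in [1]. Theorem 2 shows that this class contains localized, multifractal and extended chiral states. Its participation ratios therefore cannot have one size dependence common to all dimensions. Theorem 1 also confirms, for this ensemble, the type of fluctuation predicted for vacancies in [7].

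### B. Dirac fermions in a random vector potential

The spectrum (3) has the same form as the one in [5]. In both cases the intensity is the exponential of a logarithmically correlated field. For Dirac fermions this holds by an explicit formula. Here it holds only approximately, and follows from Theorem 1.

### C. Random matching

Eq. (8) says that $\varphi$ and $\chi$ are, up to sign, the dual potentials of the entropic quadratic transport from Lebesgue measure to $m$. For transport without entropy, Goldman and Huesmann [14] obtained the Gaussian limit of the displacement for $d=2,3$, using the regularity theory of [13]. They noted that those estimates do not suffice for $d>3$. Feng and Mordant [15] treat fluctuations of the cost for $d=2,3,4$, and in dimension four they also control a spatially averaged matrix field. Eq. (15) is an estimate of a different kind: it controls the potential uniformly in space, including at the rare points that dominate $I_q$.

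## VIII. Conclusion

In the ensemble (1), the chiral state is, up to a small error in the exponent, the Boltzmann weight of the Coulomb potential of the sites at temperature $R^2$. This determines its participation exponents for every $R>0$ and $d\ge2$, and identifies four as the critical dimension.

The proof uses complex Gaussian amplitudes and independent positions in Lemma 1, and the Gaussian variance profile in eq. (7). It does not cover real hoppings, other profiles, or crystalline and site-diluted lattices. It gives exponents but not prefactors. In particular, convergence of the intensity to a Gaussian multiplicative chaos for $d=4$ and $q_c>1$ remains open.

## Appendix A: Proof of Lemma 3

We use the Jörgens–Calabi–Pogorelov theorem for generalized solutions [17]: *a convex function $U:\mathbb R^d\to\mathbb R$ such that $|\partial U(A)|=|A|$ for all Borel sets $A$ is a quadratic polynomial.*

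Suppose the lemma fails along a sequence of outcomes in $\Omega$ with $N\to\infty$. After a translation, $D=|\nabla\varphi(0)|>\ell$. Put

$$
w(z)=D^{-2}\big(\varphi(Dz)-\varphi(0)\big).
$$

Then $w$ is 1-Lipschitz and $w+|z|^2/2$ is convex. Along a subsequence, $w\to w_\infty$ locally uniformly and $\nabla w\to\nabla w_\infty$ almost everywhere.

For $F\in C_c^\infty(\mathbb R^d)$, Lemma 2(a) gives

$$
\int\sum_x\mathsf P_{Dz}(x)F(x/D)\,dz=D^{-d}\sum_xm_xF(x/D)\ \to\ \int F .
$$

By (9), the part of the integral outside a sufficiently large fixed ball tends to zero. By (7), the integrand differs from $F(z+\nabla w(z))$ by $O\big(D^{-2}(d+\Delta w)\big)$. The divergence theorem shows that this error has integral $O(D^{-2})$ over the ball. Hence the gradient of $U=w_\infty+|z|^2/2$ preserves Lebesgue measure.

The slopes that belong to the subdifferentials of two distinct points form a null set, so their preimage under $\nabla U$ is null. Consequently

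$$
|\partial U(A)|=\big|(\nabla U)^{-1}(\partial U(A))\big|=|A|.
$$

Thus $U$ is quadratic. Since $w_\infty$ is Lipschitz, it is linear, say $w_\infty(z)=e\cdot z$. Convexity gives $\nabla w(0)\to e$, so $|e|=1$.

For fixed $K\ge1$, dominated convergence gives $D^{-1}\nabla p_{K^2D^2}*\varphi(0)\to e$. On the other hand, $\|\nabla G_t*m\|_\infty\le\eta\ell$ for all $t\ge\ell^2$, because $G_t=p_{t-\ell^2}*G$. Eq. (12) with $t=K^2D^2$ then gives $1\lesssim1/K$, with a constant independent of $K$. This is a contradiction. ∎

## Appendix B: Proof of Lemma 4

Partition $\mathbb T$ into congruent cubes $Q$ of side $\rho\in[r^2,2r^2]$. On $\Omega$, eq. (12) and Lemma 2(b) give $\|\nabla p_{r^2}*\varphi\|_\infty\le2r^{-1/3}$. Also $\|\varphi-p_{r^2}*\varphi\|_\infty\lesssim\ell r$. Therefore

$$
|\varphi(a)-\varphi(a')|\lesssim r^{-1/3}\big(\rho+|a-a'|\big). \tag{B1}
$$

*Step 1: $\mathsf M(Q)$ is almost determined by local data.* Take two outcomes in $\Omega$ with the same marked points $(x,\xi_x)$ in the doubled cube $2Q$, and denote the second by primes. By (5), both satisfy $\sum_{x\in2Q}|m_x-\xi_x|\le2$.

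Let $0\le\zeta\le1$ be an $O(1/\rho)$-Lipschitz cutoff that equals one on $Q$ and is supported in $2Q$. Let $v$ be $\varphi'-\varphi$ minus its value at the center of $Q$. By (8),

$$
J:=\sum_x\xi_x\zeta(x)\int(\kappa_x-\kappa_x')\log\frac{\kappa_x}{\kappa'_x}=R^{-2}\sum_x\xi_x\zeta(x)\int(\kappa_x-\kappa'_x)\,v .
$$

In the unprimed term, replace $\xi_x$ by $m_x$, and then $\zeta(x)$ by $\zeta(a)$ inside the integral. By (9) and (B1), the errors are $O(\rho r^{-1/3})$ and $O(\rho^d\ell r^{-1/3})$. Since $\sum_xm_x\kappa_x(a)=1$, what remains is $\int\zeta v$. The primed term gives the same integral, so

$$
J\lesssim\rho^d\ell\,r^{-1/3}.
$$

Use $(\kappa-\kappa')^2/(\kappa+\kappa')\le(\kappa-\kappa')\log(\kappa/\kappa')$, the Cauchy–Schwarz inequality, and the fourth moment bound $O(\ell^4)$ from (9). This gives

$$
|\mathsf M(Q)-\mathsf M'(Q)|\lesssim\ell^2+\ell^2(\rho^dJ)^{1/2}\lesssim\rho^d\ell^{5/2}r^{-1/6}\le\rho^d/\log L .
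$$

Let $Y_Q$ be the conditional expectation of $\mathsf M(Q)$ given $\Omega$ and the marked points in $2Q$. By translation invariance, $Y_Q$ is one fixed Borel function of the recentered local configuration. We may take this function bounded by $O(\ell^2\rho^d)$ on all configurations. Almost surely on $\Omega$,

$$
|\mathsf M(Q)-Y_Q|\lesssim\rho^d/\log L. \tag{B2}
$$

*Step 2: averaging.* Fix $y$, and let $w_Q$ be the average of $\nabla^2G_T(y-\cdot)$ over $Q$. Then

$$
\sum_Qw_Q=0,\qquad \rho^d\sum_Q|w_Q|\lesssim\log L,\qquad \rho^d\sum_Q|w_Q|^2\lesssim T^{-d/2}.
$$

Replacing the kernel by $w_Q$ on each cube costs $O(\ell^2\rho T^{-1/2})=o(1)$. With (B2), we get on $\Omega$

$$
\nabla^2G_T*\mathsf M(y)=\sum_Qw_Q:Y_Q+O(1).
$$

Suppose for the moment that the marked points form a Poisson process of unit intensity. The $Y_Q$ are then identically distributed and split into a bounded number of independent families. The sum is centered, since $\sum_Qw_Q=0$. Hoeffding's inequality bounds it by

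$$
O\big(\ell^2\sqrt s\,\rho^{d/2}T^{-d/4}\big)=o(1)
$$

outside an event of probability $O(e^{-s})$. Conditioning on exactly $n$ points multiplies this probability by $O(\sqrt n)$.

Finally, take a union bound over $y$ in a grid of mesh of order one. Between grid points, $\nabla^2G_T*\mathsf M$ varies by $O(\ell^2T^{-1/2})$. ∎

## Appendix C: Derivation of eq. (19)

Let $d=4$ and $g=q_c^{-2}=1/(32\pi^2R^4)$.

*Poissonization.* We can turn the two sublattices into independent Poisson processes of unit intensity by adding or removing independent uniform points, w.o.p. at most $N^{2/3}$ of them. By Bernstein's inequality this changes $V$ uniformly by $O(1+s\ell^{-2})=o(\log N)$. It therefore suffices to compute with the Poisson charge $\sigma$, for which

$$
\log\mathbb E\,e^{\int w\,d\sigma}=2\int(\cosh w-1)=(1+o(1))\int w^2\qquad\text{if }\|w\|_\infty\to0. \tag{C1}
$$

We have $\|G\|_\infty\to0$ and $R^{-4}\int G^2=(g+o(1))\log N$.

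*Upper bound.* By (C1) and Markov's inequality, $Z_q\le N^{1+gq^2+o(1)}$ in probability. The case $q=q_c$, together with the Lipschitz bound on $V$, gives $\max V/R^2\le(2/q_c+o(1))\log N$. For $q>q_c$ we deduce

$$
Z_q\le Z_{q_c}\,e^{(q-q_c)\max V/R^2}\le N^{2q/q_c+o(1)} .
$$

*Lower bound.* We follow Kistler's multiscale second moment method [18]. Fix $0<b<q_c$ and an integer $K\ge2$. Write $V(y)/R^2=\sum_{k=1}^KX_k(y)$, where $X_k(y)$ comes from the charges at distance between $L^{(k-1)/K}$ and $L^{k/K}$ from $y$. The unit ball is included in $X_1$.

For fixed $y$ these variables are independent, and by (C1)

$$
\log\mathbb Ee^{\lambda X_k}=\big(g\lambda^2/K+o(1)\big)\log N\qquad(\lambda\in\mathbb R).
$$

Let $A$ be the set of $y$ such that $X_k(y)\ge(2gb/K)\log N$ for all $k\le K-1$. The Gärtner–Ellis theorem [19] gives

$$
\mathbb E|A|=N^{1-gb^2(K-1)/K+o(1)}.
$$

The events $y\in A$ and $y'\in A$ are independent if $|y-y'|>4L^{(K-1)/K}$. Otherwise, let $k\ge1$ be the least integer with $|y-y'|\le4L^{k/K}$, so that $k\le K-1$. The kernels defining $\sum_{i<K}X_i(y)$ and $\sum_{i<k}X_i(y')$ have inner product $O(1)$. Chernoff's bound for the sum of these two variables, with exponent $b$, gives

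$$
\mathbb P(y,y'\in A)\le N^{-gb^2(K+k-2)/K+o(1)}.
$$

Such pairs have measure $O(N^{1+k/K})$. Their contribution to $\mathbb E|A|^2/(\mathbb E|A|)^2$ is at most $N^{-(1-gb^2)(K-k)/K+o(1)}$, which tends to zero. Hence $|A|/\mathbb E|A|\to1$ in probability.

The variable $X_K(y)$ is independent of the event $y\in A$, is centered, and has variance $O(\log N)$. So $|X_K|\le(\log N)^{2/3}$ on all but a vanishing fraction of $A$. It follows that, in probability,

$$
\frac{\log Z_q}{\log N}\ge1+\frac{K-1}K\,\big(2gbq-gb^2\big)-o(1).
$$

Letting $K\to\infty$ and $b\to\min(q,q_c)$ gives $f(q)$. ∎
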